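\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\Leg}{\mathcal L}
\newcommand{\V}{\mathcal V}
\newcommand{\ep}{\varepsilon}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp Lorentzian Lasry--Lions theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $T$ and $\hat T$ be the Lax--Oleinik semigroups of the cost $-\ell^p$, $0<p<1$, on a globally hyperbolic spacetime. Metsch proved that $\hat T_sT_tu$ is locally $C^{1,1}$ for sufficiently small $s$ if $Tu$ is semiconcave and has timelike superdifferentials. We replace both hypotheses by a growth condition at one point and along one curve, which is also necessary for his conclusions. We then determine how large $s$ may be. In Minkowski space, regularization holds for
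\[
0<s<\kappa_p\,\theta\, t,\qquad \kappa_p=\tfrac12\,p^{-\frac{p}{2(1-p)}},
\]
where $\theta$ bounds from below the ratio of the lengths of two minimizers with a common endpoint. The constant $\kappa_p<1$ and the linear dependence on $\theta$ are optimal. In every globally hyperbolic spacetime, each constant below $\kappa_p$ works at small scales. Along calibrated geodesics we obtain the full range $0<s<t$, which yields $C^{1,1}_{loc}$ Kantorovich potentials without assumptions on the supports.
\end{abstract}

\tableofcontents

\section{Introduction}

On a Hilbert space, let $T_t$ and $\hat T_t$ be the inf- and sup-convolutions with the kernel $|x-y|^2/2t$. The theorem of Lasry and Lions \cite{LL} (see also \cite{B10}) says that $\hat T_sT_tu$ is of class $C^{1,1}$ for every bounded $u$ and all $0<s<t$. More precisely, in the sense of semiconvexity and semiconcavity,
\begin{equation}\label{classical}
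-\frac1s\le D^2(\hat T_sT_tu)\le \frac1{t-s}.
\end{equation}

When the kernel is the minimal action of a Tonelli Lagrangian, the regularity persists for small $s$. This is due to Bernard \cite{B07} on compact manifolds; for the non-compact case see \cite{FFR,CCF}. The interval of regularizing times is studied in \cite{CCH}. For the squared distance on Riemannian manifolds of bounded curvature, Azagra and Ferrera \cite{AF} allow $s$ to be a fixed fraction of a small time $t$.

The Lorentzian version is due to Metsch \cite[Theorem 1.1]{M}, following his work \cite{M1} on a different cost. He considers a family $(u_q)$ of functions parametrized by a manifold and makes two assumptions:
\begin{enumerate}[(M1)]
\item $(t,q,y)\mapsto T_tu_q(y)$ is locally semiconcave near $(t_0,q_0,y_0)$;
\item the superdifferential of $T_{t_0}u_{q_0}$ at $y_0$ is compactly contained in the open dual cone.
\end{enumerate}
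He concludes that $\hat T_sT_tu_q$ is $C^{1,1}_{loc}$ near $y_0$ for $(t,q)$ near $(t_0,q_0)$ and $0<s\le s_0$. Moreover, the supremum defining it is attained at a unique, chronologically related point, which varies continuously. No estimate of $s_0$ is given.

This paper identifies the weakest hypothesis under which these conclusions hold, and proves the Lorentzian counterpart of \eqref{classical}. The latter differs from the Hilbert space result already in flat spacetime: the upper limit $t$ for $s$ has to be replaced by a definite fraction of $t$, and we find the best constant.

\subsection{Setting and results}

Let $(M,g)$ be a smooth globally hyperbolic spacetime of dimension $n\ge2$ and signature $(-,+,\dots,+)$, with time separation $\ell$. Fix $p\in(0,1)$ and a complete Riemannian metric $h$. We write $\C\subseteq TM$ for the future causal vectors, including $0$, and $\C^*$ for the image of $\C$ under $v\mapsto g(v,\cdot)$. The Lagrangian $L(v)=-|g(v,v)|^{p/2}$ on $\C$ has minimal action
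\[
c_t(x,y)=-t^{1-p}\ell(x,y)^p\quad\text{if }y\in J^+(x),\qquad c_t(x,y)=+\infty\quad\text{otherwise}.
\]
For an arbitrary $u:M\to\overline\R=\R\cup\{\pm\infty\}$, put
\[
T_tu(y)=\inf_{x\in J^-(y)}\bigl(u(x)+c_t(x,y)\bigr),\qquad
\hat T_su(y)=\sup_{z\in J^+(y)}\bigl(u(z)-c_s(y,z)\bigr).
\]
A point $z$ attaining the supremum is called \emph{optimal}. We write $Tu$ for $(t,y)\mapsto T_tu(y)$. The Hessian $\nabla^2$ on $\R\times M$ is that of the metric $ds^2+h$, and Hessian bounds are understood almost everywhere.

\begin{definition}[Admissible points]
A point $(t,y)$ is \emph{admissible} for $u$ if $Tu$ is finite near $(t,y)$ and there is a smooth future timelike curve $\alpha$ with $\alpha_0=y$ such that
\begin{equation}\label{adm}
\liminf_{\ep\downarrow0}\frac{T_tu(y)-T_tu(\alpha_\ep)}{\ep^\beta}=0,\qquad \beta:=\max\{p,\tfrac12\}.
\end{equation}
\end{definition}

The numerator is nonnegative. Hence \eqref{adm} holds as soon as one Dini derivative of $T_tu$ at $y$ along one future timelike curve is finite.

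\begin{theorem}[Lasry--Lions regularization]\label{main}
Let $N$ be a metric space and let $u_q:M\to\overline\R$, $q\in N$. Suppose that, on a neighbourhood of $(t_0,q_0,y_0)$, the function $\hat u(t,q,y)=T_tu_q(y)$ is finite, and is continuous in $q$ for each fixed $(t,y)$. If $(t_0,y_0)$ is admissible for $u_{q_0}$, there are open neighbourhoods $I,U,V$ of $t_0,q_0,y_0$ and constants $s_0,C>0$ with the following properties.
\begin{enumerate}[(i)]
\item For $(t,q)\in I\times U$, the function $w(s,y)=\hat T_sT_tu_q(y)$ is $C^{1,1}_{loc}$ on $(0,s_0)\times V$, and $-C/s\le\nabla^2w\le C$.
\item For $(s,t,q,y)\in(0,s_0)\times I\times U\times V$ there is exactly one optimal point $z$ for $\hat T_sT_tu_q(y)$. It satisfies $\ell(y,z)\ge s/C$ and $d_h(y,z)\le Cs$. Extended by $z=y$ at $s=0$, it is continuous in $(s,t,q,y)$, and Lipschitz in $(s,y)$ uniformly in $(t,q)$.
\end{enumerate}
Conversely, suppose that optimal points $z(s,y)\in I^+(y)$ for $\hat T_sT_{t_0}u_{q_0}(y)$ can be chosen for all small $s>0$ and all $y$ near $y_0$, so that the extension by $z(0,y)=y$ is continuous. Then $(t_0,y_0)$ is admissible for $u_{q_0}$.
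\end{theorem}

To describe the range of $s$, consider all minimizing sequences $(x_k)$ for $T_tu(z)$. Let $\ell_-(t,z)$ and $\ell_+(t,z)$ be the infimum and the supremum of the cluster values of $\ell(x_k,z)$. Given $\theta\in(0,1]$, we call $T_tu$ \emph{$\theta$-pinched} on an open set $\Omega$ if, for every $z\in\Omega$,
\[
(t,z)\text{ is admissible}\qquad\text{and}\qquad \ell_-(t,z)\ge\theta\,\ell_+(t,z).
\]
We will see that this holds near each admissible point for some $\theta$. Set
\[
\kappa_p:=\tfrac12\,p^{-\frac{p}{2(1-p)}}\in\bigl(\tfrac12,\tfrac{\sqrt e}2\bigr).
\]
For example, $\kappa_{1/2}=1/\sqrt2$.

\begin{theorem}[The range of regularization]\label{range}
Let $\theta\in(0,1]$. For $u:M\to\overline\R$ and $t>0$, write $w(s,y)=\hat T_sT_tu(y)$.
\begin{enumerate}[(a)]
\item Let $0<\kappa<\kappa_p$ and let $K\subseteq\inte\C^*$ be compact. There are $\tau_0,R,C>0$, independent of $u$, $t$ and $\Omega$, for which the following holds. Suppose that $T_tu$ is $\theta$-pinched on $\Omega$ and that its superdifferentials on $\Omega$ lie in $K$. Put $\sigma=\kappa\,\theta\min\{t,\tau_0\}$. Then $w$ is $C^{1,1}_{loc}$ on
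\[
D=\{(s,y)\mid 0<s<\sigma,\ \overline B_h(y,Rs)\subseteq\Omega\},
\]
and on this set
\[
-\frac Cs\le\nabla^2w\le\frac C{\sigma-s}.
\]
\item Let $M$ be Minkowski space, and let $T_tu$ be $\theta$-pinched on an open set $\Omega$ with $J^+(\Omega)\subseteq\Omega$. Put $\sigma=\kappa_p\,\theta\,t$. Then $w$ is $C^{1,1}_{loc}$ on $(0,\sigma)\times\Omega$, and
\[
-\frac1s\,D^2L(v)\le D_y^2w\le\frac1{\sigma-s}\,D^2L(v),\qquad\text{where }DL(v)=d_yw .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimality]\label{sharp}
Let $M$ be Minkowski space of any dimension $n\ge2$.
\begin{enumerate}[(a)]
\item For each $s\in(\kappa_p,1)$ there is a Lipschitz function $u$ such that $T_1u$ is $1$-pinched on $M$ and $\hat T_sT_1u$ has a point of non-differentiability.
\item For each $\theta\in(0,\frac1{16}]$ there is a Lipschitz function $u$ such that $T_1u$ is $\theta$-pinched on $M$ and $\hat T_sT_1u$ has a point of non-differentiability whenever $4\theta/(1-2^{p-1})<s<1$.
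\end{enumerate}
In each example, all superdifferentials of $T_1u$ lie in one compact subset of the open dual cone of $\R^n$.
\end{theorem}

The rescaling $u\mapsto t\,u(\cdot/t)$ preserves $\theta$ and this compact set, and moves the examples to arbitrarily small times and regions. Thus $\kappa_p$ cannot be increased in either part of Theorem \ref{range}.

The obstruction disappears along calibrated geodesics.

\begin{theorem}[The full range]\label{full}
Let $u:M\to\overline\R$ and let $\gamma:[0,1]\to M$ be a future timelike maximizing geodesic with
$T_1u(\gamma_1)=u(\gamma_0)+c_1(\gamma_0,\gamma_1)\in\R$.
Then, for all $0<s<t<1$, the function $(s',y)\mapsto\hat T_{s'}T_tu(y)$ is $C^{1,1}$ on a neighbourhood of $(s,\gamma_{t-s})$.
\end{theorem}

\subsection{Discussion}

(1) Assumption (M1) implies the hypotheses of Theorem \ref{main}. So that theorem contains \cite[Theorem 1.1]{M}, and (M2) is redundant. For a single function, admissibility turns out to be equivalent to (M1) and (M2), by Proposition \ref{structure}. For families our hypothesis is strictly weaker, since only continuity in $q$ is required. The uniform upper Hessian bound in $y$ is already in \cite[Theorem 4.1]{M}. The joint regularity in $(s,y)$, the lower bound $-C/s$ and the Lipschitz dependence of $z$ are not, and the estimate obtained there for $d_h(y,z)$ is $Cs^{1-p}$.
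\medskip

\noindent(2) Finiteness of $Tu$ does not imply admissibility, because $T_tu$ may jump \cite[Example 3.2]{M2}. However, almost every point near which $Tu$ is finite is admissible (Remark \ref{ae}). Related almost everywhere results are due to Kell and Suhr \cite{KS} and, under a causal compactness assumption, to Metsch \cite[Corollary 4.2]{M2}. The exponent $\frac12$ in \eqref{adm} comes from the square root growth of $\ell$ off a null geodesic, which is also used in \cite[Lemma 3.5]{M}. Deducing regularity from the absence of null limit directions is familiar from the theory of Busemann functions \cite{GH}.
\medskip

\noindent(3) The proof in \cite{M} transports smooth test functions by the Hamiltonian flow. Ours rests on inequality \eqref{loeper}. With $\sigma=\tau$, this inequality would be Loeper's maximum principle \cite{Loeper}. That principle fails for the present cost, but it holds once the time on one side is shortened by the factor $\kappa_p\theta$. Our localization of optimal points adapts an argument from the proof of \cite[Theorem 4.1]{M}.

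Two quantities remain undetermined. The scale $\tau_0$ comes from a compactness argument, and for a given $\theta<1$ we know the threshold for $s/t$ only up to a factor depending on $p$.

\subsection{Plan of the paper}

Section \ref{prelim} collects standard facts. Section \ref{admissible} describes $Tu$ near an admissible point, and Section \ref{comparison} proves the comparison inequality. Theorems \ref{main}--\ref{sharp} are proved in Section \ref{proofs}. Section \ref{transport} contains the proof of Theorem \ref{full} and its application to optimal transport.

\section{Preliminaries}\label{prelim}

Unless stated otherwise, ``timelike'' and ``causal'' mean future-directed. Geodesics are affinely parametrized.

\subsection{The Lagrangian}

Write $\langle v,v'\rangle=-g(v,v')$ and $Q(v)=\langle v,v\rangle$, and put $|v|=\sqrt{Q(v)}$ for $v\in\C$. Causal vectors satisfy $\langle v,v'\rangle\ge|v||v'|$ and $|v+v'|\ge|v|+|v'|$. The fibre Hessian $D^2L$ is positive definite on $\inte\C$, and the Legendre transform
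\[
\Leg(v)=DL(v)=p|v|^{p-2}g(v,\cdot)
\]
is a diffeomorphism from $\inte\C$ onto $\inte\C^*$.

The relation $J^+$ is closed, and causally related points are joined by a maximizing geodesic. The function $\ell$ is continuous on $J^+$ and locally Lipschitz on $I^+$. For all of this see \cite[Chapter 14]{ON} and \cite[Section 3]{McCann}. The reverse triangle inequality and H\"older's inequality give
\begin{equation}\label{tri}
c_{s+t}(x,z)\le c_s(x,y)+c_t(y,z).
\end{equation}
Equality holds if $(x,y,z)=(\gamma_0,\gamma_s,\gamma_{s+t})$ for a maximizing geodesic $\gamma$. We set $c_0(x,x)=0$.

By strong causality, every point has a neighbourhood, contained in a convex normal neighbourhood, on which $y\in I^+(x)$ if and only if $\exp_x^{-1}y$ is timelike. For such pairs, $\ell(x,y)^2$ equals the smooth function $\Gamma(x,y):=Q(\exp_x^{-1}y)$.

The next two lemmas are standard; proofs are in Appendix \ref{app}.

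\begin{lemma}[Short geodesics]\label{short}
Locally uniformly in $z$, for small $A,B\in T_zM$,
\begin{equation}\label{world}
\Gamma(\exp_z(-A),\exp_zB)=Q(A+B)+O(|A|_h^2|B|_h^2).
\end{equation}
For every compact $K'\subseteq\inte\C$ there are $\tau_1,C>0$ such that the geodesics $\gamma:[-\tau_1,0]\to M$ with $\dot\gamma_0\in K'$ are defined and maximizing. If $-\tau_1\le a<a+r\le0$, then $c$ is smooth near $(r,\gamma_a,\gamma_{a+r})$. At this point
\[
d_xc_r=-\Leg(\dot\gamma_a),\qquad d_yc_r=\Leg(\dot\gamma_{a+r}),
\]
and the first and second derivatives of $c$ in $(r,x,y)$ are bounded by $C$ and $C/r$, respectively.
\end{lemma}

An \emph{upper support} of $f$ at $x$ is a smooth function that is $\ge f$ near $x$ and equals $f$ at $x$. Lower supports are defined symmetrically. We write $\partial^+f$ and $\partial^-f$ for the super- and subdifferential.

\begin{lemma}[Support functions]\label{support}
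\begin{enumerate}[(i)]
\item A continuous function on an open convex subset of $\R^d$ is concave if at every point it has an upper support whose Hessian there is negative definite.
\item Suppose that $f$ has an upper and a lower support at every point of an open set, and that their first two derivatives at the contact points are locally bounded. Then $f$ is $C^{1,1}_{loc}$, and almost everywhere its Hessian lies between those of the supports.
\end{enumerate}
\end{lemma}

\subsection{The Lax--Oleinik semigroup}

The quantity $T_tu(y)$ is nonincreasing in $t$ and along causal curves. By \eqref{tri},
\begin{equation}\label{dpp}
T_{t+r}u(z)\le T_tu(y)+c_r(y,z)\qquad\text{for }z\in J^+(y).
\end{equation}
In other words, $\hat T_rT_{t+r}u\le T_tu$.

\begin{lemma}[Optimal points, cf.\ {\cite[Lemma 3.5]{M}}]\label{opt}
Let $z$ be optimal for $\hat T_sf(y)$, and let $f$ be finite and Lipschitz near $z$. Then $z\in I^+(y)$, and every maximizing geodesic $\gamma:[0,s]\to M$ from $y$ to $z$ satisfies
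\[
\Leg(\dot\gamma_s)\in\partial^+f(z),\qquad \Leg(\dot\gamma_0)\in\partial^-\hat T_sf(y).
\]
In particular, if $\hat T_sf$ is differentiable at $y$, then $z=\exp_y\bigl(s\,\Leg^{-1}(d_y\hat T_sf)\bigr)$.
\end{lemma}

\begin{proof}
Suppose $\ell(y,z)=0$, and move $z$ by proper time $\ep$ along a timelike curve. Then $f-c_s(y,\cdot)$ increases by at least $s^{1-p}\ep^p-C\ep$, which is positive for small $\ep$. Hence $z\in I^+(y)$.

For small $r$, the function $c_{s-r}(y,\gamma_{s-r})+c_r(\gamma_{s-r},\cdot)$ is an upper support of $c_s(y,\cdot)$ at $z$, with differential $\Leg(\dot\gamma_s)$. Since $f-f(z)\le c_s(y,\cdot)-c_s(y,z)$, the first inclusion follows. The second follows in the same way from $\hat T_sf\ge f(z)-c_s(\cdot,z)$.
\end{proof}

\section{Admissible points}\label{admissible}

Since $u$ is arbitrary, the infimum defining $T_tu(y)$ need not be attained, and minimizing sequences may leave every compact set. We therefore work with velocities at the final point. A maximizing geodesic $\gamma:[0,t]\to M$ is a \emph{$\delta$-minimizer} for $T_tu(y)$ if $\gamma_t=y$ and
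\[
u(\gamma_0)+c_t(\gamma_0,y)\le T_tu(y)+\delta .
\]

\subsection{Compactness of velocities}

\begin{proposition}[Uniformly timelike minimizers]\label{compact}
Under the hypotheses of the direct part of Theorem \ref{main}, there are $\delta>0$, a compact set $K'\subseteq\inte\C$ and an open neighbourhood $I\times U\times\Omega$ of $(t_0,q_0,y_0)$ with the following property. For $(t,q,y)$ in this neighbourhood, every $\delta$-minimizer for $T_tu_q(y)$ has final velocity in $K'$.
\end{proposition}

\begin{proof}
Put $f=T_{t_0}u_{q_0}$, and parametrize the curve $\alpha$ in \eqref{adm} by proper time.
\medskip

\noindent\textbf{Claim.} Let $(t_k,q_k,y_k)\to(t_0,q_0,y_0)$. Let $v_k$ be the final velocity of a maximizing geodesic $[0,t_k]\to M$ from $x_k$ to $y_k$. If
\[
\limsup_k\bigl(u_{q_k}(x_k)+c_{t_k}(x_k,y_k)\bigr)\le f(y_0),
\]
then a subsequence of $(v_k)$ converges in $\inte\C$.
\medskip

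\noindent\textbf{Proof of claim.} Write $\ell_k=\ell(x_k,y_k)=t_k|v_k|$. Let $(t,z)$ be close to $(t_0,y_0)$, with $z\in I^+(y_0)$. For large $k$ we have $z\in I^+(y_k)$, so $x_k$ is a competitor for $T_tu_{q_k}(z)$. Continuity in $q$ gives
\begin{equation}\label{test}
\limsup_k\bigl(t^{1-p}\ell(x_k,z)^p-t_k^{1-p}\ell_k^p\bigr)\le f(y_0)-T_tu_{q_0}(z)<\infty .
\end{equation}
Taking $t>t_0$ and using $\ell(x_k,z)\ge\ell_k$, we see that $(\ell_k)$ is bounded. Pass to a subsequence with $\ell_k\to\lambda$.

Suppose $\lambda=0$. We have $\liminf_k\ell(x_k,\alpha_\ep)\ge\ell(y_0,\alpha_\ep)\ge\ep$. So \eqref{test} gives $f(y_0)-f(\alpha_\ep)\ge t_0^{1-p}\ep^p$ for all small $\ep$, contrary to \eqref{adm}. Thus $|v_k|\to\lambda/t_0>0$, and it remains to bound $|v_k|_h$.

Suppose that $|v_k|_h\to\infty$ along a subsequence. We may assume that $v_k/|v_k|_h$ converges to a nonzero null vector $e$. Fix a small $\rho>0$. For large $k$, the point $x_k'=\exp_{y_k}(-\rho v_k/|v_k|_h)$ lies on the geodesic from $x_k$ to $y_k$. Moreover, $x_k'\to x'=\exp_{y_0}(-\rho e)$ and $\ell(x_k',y_k)\to0$. Therefore
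\[
\ell(x_k,\alpha_\ep)\ge\ell_k-\ell(x_k',y_k)+\ell(x_k',\alpha_\ep)\longrightarrow\lambda+\ell(x',\alpha_\ep).
\]
By \eqref{world}, $\ell(x',\alpha_\ep)^2=2\rho\langle e,\dot\alpha_0\rangle\ep+O(\ep^2)$, and $\langle e,\dot\alpha_0\rangle>0$. Now \eqref{test} gives constants $a,a'>0$ such that
\[
f(y_0)-f(\alpha_\ep)\ge t_0^{1-p}\bigl((\lambda+a\sqrt\ep)^p-\lambda^p\bigr)\ge a'\sqrt\ep
\]
for all small $\ep$. This contradicts \eqref{adm} and proves the claim.
\medskip

Next we show that $\hat u$ is upper semicontinuous at $(t_0,q_0,y_0)$. Let $\delta>0$. The claim, applied to a minimizing sequence for $f(y_0)$, gives $x\in I^-(y_0)$ with $u_{q_0}(x)+c_{t_0}(x,y_0)<f(y_0)+\delta$. Hence $\hat u(t_-,q_0,y_-)<f(y_0)+\delta$ for some $t_-<t_0$ and $y_-\in I^-(y_0)$ close to $t_0$ and $y_0$. By monotonicity and continuity in $q$,
\[
\hat u(t,q,y)\le\hat u(t_-,q,y_-)<f(y_0)+\delta
\]
near $(t_0,q_0,y_0)$.

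Finally, exhaust $\inte\C$ by compact sets $K_k\subseteq\inte K_{k+1}$. If the proposition were false, there would be $(t_k,q_k,y_k)\to(t_0,q_0,y_0)$ and $\frac1k$-minimizers with final velocities $v_k\notin K_k$. By upper semicontinuity the claim applies to them, which is a contradiction.
\end{proof}

\subsection{Semiconcavity}

For a given $u$, let $\V(t,z)\subseteq T_zM$ be the set of all limits of final velocities of $\delta_k$-minimizers for $T_{t_k}u(z_k)$, where $(t_k,z_k)\to(t,z)$ and $\delta_k\to0$. A diagonal argument shows that $\V$ has closed graph. In the situation of Proposition \ref{compact}, $\V(t,z)$ is a nonempty subset of $K'$.

\begin{proposition}[Structure near an admissible point]\label{structure}
After shrinking $I$ and $\Omega$ in Proposition \ref{compact}, the following holds for $(t,q,z)\in I\times U\times\Omega$ and $u=u_q$.
\begin{enumerate}[(i)]
\item Let $v\in\V(t,z)$ and $0<\tau\le t$, and suppose that $x=\exp_z(-\tau v)$ is defined. Then, for $z'\in I^+(x)$ and $r>-\tau$,
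\begin{equation}\label{barrier}
T_{t+r}u(z')\le T_tu(z)-c_\tau(x,z)+c_{\tau+r}(x,z').
\end{equation}
\item The functions $Tu_q$ are semiconcave and Lipschitz on $I\times\Omega$, uniformly in $q$. In particular, $\hat u$ is continuous and $(t,z)$ is admissible for $u_q$.
\item $\partial^+T_tu(z)=\conv\Leg(\V(t,z))$.
\item $\ell_-(t,z)\le t|v|\le\ell_+(t,z)$ for all $v\in\V(t,z)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $\delta$-minimizers are timelike, $Tu$ is upper semicontinuous on $I\times\Omega$. Take $\delta_k$-minimizers for $T_{t_k}u(z_k)$ that define $v$, with initial points $x_k$ and final velocities $v_k$. Put $\tau_k=\tau t_k/t$ and $x_k'=\exp_{z_k}(-\tau_kv_k)$, so that $x_k'\to x$. By \eqref{tri} and its equality case, for large $k$,
\begin{multline}\label{pre}
u(x_k)+c_{t+r}(x_k,z')\le\bigl[u(x_k)+c_{t_k}(x_k,z_k)\bigr]\\
-c_{\tau_k}(x_k',z_k)+c_{t+r-t_k+\tau_k}(x_k',z').
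\end{multline}
The upper limit of the bracket is at most $T_tu(z)$. This gives \eqref{barrier}.

(ii) Assume $\inf I>0$ and fix a small $\tau<\inf I$. The right side of \eqref{barrier} is smooth in $(r,z')$ on a neighbourhood of $(0,z)$, and equality holds at $(0,z)$. The size of this neighbourhood and the $C^2$ bounds on it can be chosen independently of $v\in K'$. It suffices to shrink $I\times\Omega$ to a small convex coordinate neighbourhood.

(iii) The inclusion $\supseteq$ follows from (i) and Lemma \ref{short}. In particular, $\Leg(\V(t,z'))=\{d_{z'}T_tu\}$ at points $z'$ of differentiability. The superdifferential of a semiconcave function is the convex hull of the limits of its differentials at nearby points \cite[Theorem 3.3.6]{CS}. Since $\V$ has closed graph, the inclusion $\subseteq$ follows.

(iv) Use \eqref{pre} with $r=0$, $z'=z$ and small $\tau$. It shows that $(x_k)$ is a minimizing sequence for $T_tu(z)$. By (ii), the bracket also converges to $T_tu(z)$. Hence $c_t(x_k,z)-c_{t_k}(x_k,z_k)\to0$, which means that $\ell(x_k,z)\to t|v|$.
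\end{proof}

\begin{remark}\label{ae}
Fix $u$ and $t$, and let $F$ be the open set of all $y$ such that $Tu$ is finite near $(t,y)$. By (ii), the admissible points form an open subset of $F$. Along each integral curve of a timelike vector field, $T_tu$ is monotone, hence differentiable almost everywhere in $F$. By Fubini's theorem, the admissible points have full measure in $F$.
\end{remark}

\section{A comparison inequality for the action}\label{comparison}

\subsection{Minkowski space}

The constant $\kappa_p$ comes from the following inequality for power means.

\begin{lemma}[A scalar inequality]\label{scalar}
For $0<\nu<1$ and $m>0$,
\[
\bigl(1+\nu(m^p-1)\bigr)^{2/p}\le1+2\nu(m-1)+\kappa_p^{2-2/p}\,\nu^{2/p}(m-1)^2 .
\]
\end{lemma}

\begin{proof}
Call the left side $P(m)$. Then $P(1)=1$ and $P'(1)=2\nu$. With $X=\nu m^p/(1-\nu+\nu m^p)\in(0,1)$, differentiation gives
\[
P''(m)=2\nu^{2/p}E(X),\qquad E(X)=(2-p)X^{2-2/p}-(1-p)X^{1-2/p}.
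\]
Since $E'(X)=\frac{(1-p)(2-p)}pX^{-2/p}(1-2X)$, we have
\[
E\le E(\tfrac12)=p\,2^{2/p-2}=\kappa_p^{2-2/p}.
\]
Taylor's formula at $m=1$ finishes the proof.
\end{proof}

For a timelike vector $v$ in Minkowski space and $r>0$, put
\[
\Phi_{r,v}(\eta)=r\bigl(|v+\eta/r|^p-|v|^p\bigr)\qquad\text{whenever }rv+\eta\text{ is causal.}
\]
This is a difference quotient of $-L$. Hence it is nondecreasing in $r$, and strictly increasing if $\eta\ne0$.

\begin{proposition}[Flat comparison]\label{flat}
Let $v,v_0,\dots,v_n$ be timelike vectors with
\begin{equation}\label{config}
\Leg(v)\in\conv\{\Leg(v_0),\dots,\Leg(v_n)\},\qquad\min_i|v_i|\ge\theta\max_i|v_i| .
\end{equation}
Let $0<\rho\le\kappa_p\theta$, and let $\rho v+\eta$ be timelike. Then there is an index $i$ such that $v_i+\eta$ is timelike and $\Phi_{1,v_i}(\eta)\ge\Phi_{\rho,v}(\eta)$.
\end{proposition}

\begin{proof}
After scaling all vectors, we may assume $\min_i|v_i|=1$. Put $b=\max_i|v_i|$, so that $\rho b\le\kappa_p$. Write
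\[
\hat v=\frac v{|v|},\quad \hat v_i=\frac{v_i}{|v_i|},\quad \omega=|v|^{p-1},\quad\omega_i=|v_i|^{p-1},\quad\omega_*=b^{p-1}.
\]
By \eqref{config}, $\omega\hat v=\sum_i\lambda_i\omega_i\hat v_i$ with convex weights $\lambda_i$. The reverse triangle inequality gives
\[
\omega\ge\bar\omega:=\sum_i\lambda_i\omega_i\ge\omega_* .
\]
In particular $|v|\le b$. Define
\[
\mu=\rho|v|,\qquad\nu=\omega\mu/\omega_*=\rho|v|^pb^{1-p}.
\]
Both numbers are at most $\rho b\le\kappa_p<1$. Since $2-2/p<0$,
\begin{equation}\label{munu}
\mu^2=(\rho b)^{2-2/p}\nu^{2/p}\ge\kappa_p^{2-2/p}\nu^{2/p}.
\end{equation}
The vector $\zeta=\hat v+\eta/\mu$ is timelike. With $m=|\zeta|$, we have
\[
\Phi:=\Phi_{\rho,v}(\eta)=\omega_*\nu(m^p-1)>-\omega_* .
\]

Substituting $\eta=\mu(\zeta-\hat v)$, we compute
\begin{align*}
\sum_i\lambda_i\omega_i\bigl(Q(\hat v_i+\eta)-1\bigr)
&=\bar\omega\,Q(\eta)+2\omega\langle\hat v,\eta\rangle\\
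&=\bar\omega\mu^2(m-1)^2+2\omega\mu(m-1)\\
&\qquad+2\mu(\omega-\bar\omega\mu)\bigl(\langle\hat v,\zeta\rangle-m\bigr)\\
&\ge\omega_*\bigl(\mu^2(m-1)^2+2\nu(m-1)\bigr).
\end{align*}
The last step uses $\bar\omega\ge\omega_*$, $\omega>\bar\omega\mu$ and $\langle\hat v,\zeta\rangle\ge m$.

Let $G(a)=(1+a)^{2/p}-1$ for $a>-1$. By \eqref{munu} and Lemma \ref{scalar}, the last expression is at least $\omega_*G(\Phi/\omega_*)$. Since $G$ is convex, $G(0)=0$ and $\omega_i\ge\omega_*$, we have $\omega_*G(\Phi/\omega_*)\ge\omega_iG(\Phi/\omega_i)$ for all $i$. Consequently, for some $i$,
\begin{equation}\label{chosen}
Q(\hat v_i+\eta)\ge(1+\Phi/\omega_i)^{2/p}>0 .
\end{equation}

The vector $\hat v_i+\eta$ is not past-directed. Otherwise $\mu\hat v-\hat v_i=\mu\zeta-(\hat v_i+\eta)$ would be future timelike, which would force $\mu\ge|\hat v_i|=1$. So $\hat v_i+\eta$ is timelike, and so is $v_i+\eta$ because $|v_i|\ge1$. Finally, by monotonicity in $r$ and \eqref{chosen},
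\[
\Phi_{1,v_i}(\eta)=\omega_i\,\Phi_{|v_i|,\hat v_i}(\eta)\ge\omega_i\bigl(|\hat v_i+\eta|^p-1\bigr)\ge\Phi .\qedhere
\]
\end{proof}

\subsection{General spacetimes}

\begin{proposition}[Comparison at small scales]\label{curved}
Let $K'\subseteq\inte\C$ be compact, $\theta\in(0,1]$, $0<\kappa<\kappa_p$ and $R'>0$. There is $\tau_0>0$ with the following property. Let $0<\tau\le\tau_0$ and $\sigma=\kappa\theta\tau$, and let $v,v_0,\dots,v_n\in K'\cap T_zM$ satisfy \eqref{config}. Put
\[
x=\exp_z(-\sigma v),\qquad x_i=\exp_z(-\tau v_i).
\]
For each $z'\in I^+(x)$ with $d_h(z,z')\le R'\tau$, there is an index $i$ such that $z'\in I^+(x_i)$ and
\begin{equation}\label{loeper}
c_\tau(x_i,z')-c_\tau(x_i,z)\le c_\sigma(x,z')-c_\sigma(x,z).
\end{equation}
In Minkowski space this holds with $\kappa=\kappa_p$, for all $\tau>0$ and all $z'\in I^+(x)$.
\end{proposition}

\begin{proof}
The last assertion is Proposition \ref{flat} with $\eta=(z'-z)/\tau$.

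Suppose that the first assertion fails along a sequence $\tau_j\to0$, with data $z^j$, $v^j$, $v_i^j$ and $z'^j=\exp_{z^j}(\tau_j\eta^j)$. The vectors $\eta^j$ are bounded. We may assume that $z^j,v^j,v_i^j,\eta^j$ converge to $z,v,v_i,\eta$, and the limits satisfy \eqref{config}. Identify the tangent spaces near $z$ by a $g$-orthonormal frame. Put $\rho=\kappa\theta$ and $\rho'=\kappa_p\theta$.

Let $(r,a^j)$ be one of the pairs $(\rho,v^j)$, $(1,v_i^j)$. Write $a=\lim a^j$ and $y^j=\exp_{z^j}(-r\tau_ja^j)$. Then
\[
\tau_j^{-1}\exp_{y^j}^{-1}z'^j\longrightarrow ra+\eta .
\]
It follows that $\rho v+\eta$ is causal, and that $z'^j\in I^+(x_i^j)$ for large $j$ whenever $v_i+\eta$ is timelike. If $z'^j\in I^+(y^j)$, then \eqref{world} gives
\begin{equation}\label{rescaled}
\begin{split}
\Phi^j(r,a^j)&:=\tau_j^{-1}\bigl(c_{r\tau_j}(y^j,z^j)-c_{r\tau_j}(y^j,z'^j)\bigr)\\
&\phantom:=r^{1-p}\bigl(Q(ra^j+\eta^j)+O(\tau_j^2|\eta^j|_h^2)\bigr)^{p/2}-r|a^j|^p .
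\end{split}
\end{equation}
In this notation \eqref{loeper} reads $\Phi^j(1,v_i^j)\ge\Phi^j(\rho,v^j)$.

Suppose $\eta\ne0$. The vector $\rho'v+\eta$ is timelike, so Proposition \ref{flat} gives $i$ such that $v_i+\eta$ is timelike and
\[
\Phi_{1,v_i}(\eta)\ge\Phi_{\rho',v}(\eta)>\Phi_{\rho,v}(\eta).
\]
By \eqref{rescaled}, inequality \eqref{loeper} holds for this $i$ and large $j$, a contradiction.

Suppose $\eta=0$. For large $j$, all the vectors $ra^j+\eta^j$ lie in a compact set of timelike vectors. So \eqref{rescaled} becomes
\[
\Phi^j(r,a^j)=\Phi_{r,a^j}(\eta^j)+O(\tau_j^2|\eta^j|_h^2).
\]
Proposition \ref{flat} and Taylor's formula give
\begin{align*}
\max_i\Phi_{1,v_i^j}(\eta^j)-\Phi_{\rho,v^j}(\eta^j)&\ge\Phi_{\rho',v^j}(\eta^j)-\Phi_{\rho,v^j}(\eta^j)\\
&=\tfrac12\bigl(\tfrac1\rho-\tfrac1{\rho'}\bigr)D^2L(v^j)(\eta^j,\eta^j)+O(|\eta^j|_h^3).
\end{align*}
Since $D^2L$ is uniformly positive definite on $K'$, the quadratic term dominates both errors. Again \eqref{loeper} holds for large $j$ and some $i$, a contradiction.
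\end{proof}

\section{The regularization theorems}\label{proofs}

\subsection{Location of optimal points}

In this subsection, $f=T_tu$, $0<s<t$, and $(t,z)$ is admissible for all $z$ in an open set $\Omega$. Proposition \ref{structure}, with $N$ a point, applies near each point of $\Omega$.

\begin{lemma}[Linear bound on the displacement]\label{local}
For every compact $K\subseteq\inte\C^*$ there is $R=R(K)$ with the following property. If the superdifferentials of $f$ on $\Omega$ lie in $K$ and $\overline B_h(y,Rs)\subseteq\Omega$, then optimal points for $\hat T_sf(y)$ exist, and all of them lie in $\overline B_h(y,Rs)$.
\end{lemma}

\begin{proof}
Choose $a_0,a_1,b>0$ such that
\[
\xi(e)\le-a_0|e|_h,\qquad|e|\le a_1|e|_h,\qquad|\Leg^{-1}\xi|\le b
\]
for all $\xi\in K$ and all causal $e$ at the base point of $\xi$. Choose $R$ with $b^p+(a_1R)^p-a_0R\le-1$.

Let $z\in J^+(y)\setminus\overline B_h(y,Rs)$, and let $\gamma:[0,s]\to M$ be a maximizing geodesic from $y$ to $z$. Let $s'<s$ be the time at which its $h$-length reaches $Rs$. Put $z'=\gamma_{s'}$ and $t'=t-s+s'$. By \eqref{dpp},
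\[
f(z)-c_s(y,z)\le T_{t'}u(z')-c_{s'}(y,z').
\]
There is a minimizing sequence $(x_k)$ for $f(z')$ with $\ell(x_k,z')\to t|v|$ for some $v\in\V(t,z')$, and $|v|\le b$. Using it for $T_{t'}u(z')$, we get
\[
T_{t'}u(z')\le f(z')+(t^{1-p}-t'^{1-p})(tb)^p\le f(z')+sb^p.
\]
On $[0,s']$, the function $f\circ\gamma$ is Lipschitz, and its derivative equals $\xi(\dot\gamma)$ for some $\xi\in K$ almost everywhere. Thus $f(z')\le f(y)-a_0Rs$. Also $-c_{s'}(y,z')\le s(a_1R)^p$. Altogether,
\[
f(z)-c_s(y,z)\le f(y)-s .
\]
The point $y$ itself gives the value $f(y)$. Since $f-c_s(y,\cdot)$ is continuous on the compact set $J^+(y)\cap\overline B_h(y,Rs)$, the lemma follows.
\end{proof}

\begin{lemma}[Optimal points in Minkowski space]\label{mink}
Let $M$ be Minkowski space and $J^+(\Omega)\subseteq\Omega$. For $(s,y)\in(0,t)\times\Omega$, optimal points exist and, locally in $(s,y)$, stay in a compact subset of $\Omega$. Limits of optimal points are optimal.
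\end{lemma}

\begin{proof}
By Proposition \ref{compact} there is $x\in I^-(y)$ with $u(x)$ finite. For $(s',y')$ near $(s,y)$ and $z\in J^+(y')$,
\begin{gather*}
f(z)-c_{s'}(y',z)\le u(x)-(t^{1-p}-s'^{1-p})\,\ell(x,z)^p,\\
\ell(x,z)^2\ge2\langle y'-x,z-y'\rangle\ge a\,\|z-y'\|,
\end{gather*}
where $a>0$ and $\|\cdot\|$ is the Euclidean norm. So the function to be maximized tends to $-\infty$, uniformly in $(s',y')$, while its value $f(y')$ at $z=y'$ is bounded. This proves the first assertion.

By Lemma \ref{opt}, an optimal point for $(s,y)$ lies in $I^+(y)$. It is therefore a competitor for all nearby $(s',y')$, and the second assertion follows by continuity.
\end{proof}

\subsection{Proof of Theorems \ref{range} and \ref{main}}

\begin{proof}[Proof of Theorem \ref{range}]
(a) Let $R$ be given by Lemma \ref{local}, and put $K'=\Leg^{-1}(K)$. Let $\tau_0\le\tau_1$ be given by Lemma \ref{short} and Proposition \ref{curved}, with $R'=3R$. Put $\tau=\min\{t,\tau_0\}$ and $f=T_tu$.

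The set $D$ is open. Fix $(s,y)\in D$ and an optimal point $z$. By Lemma \ref{opt}, $y=\exp_z(-sv)$ with $\Leg(v)\in\partial^+f(z)$, so $v\in K'$. Proposition \ref{structure}(iii),(iv) and Carath\'eodory's theorem give $v_0,\dots,v_n\in\V(t,z)\subseteq K'$ satisfying \eqref{config}. Put $x=\exp_z(-\sigma v)$. Since $s<\sigma$, we have $y\in I^+(x)$.

Let $(s',y')$ be close to $(s,y)$, and let $z'$ be optimal for it. Then $z'\in J^+(y')\subseteq I^+(x)$, and $d_h(z,z')\le3R\tau$ by Lemma \ref{local}. Apply \eqref{barrier} with $r=0$ to the vector $v_i$ selected by Proposition \ref{curved}. Together with \eqref{loeper}, this gives
\[
f(z')\le f(z)-c_\sigma(x,z)+c_\sigma(x,z').
\]
By \eqref{tri}, $c_\sigma(x,z')-c_{s'}(y',z')\le c_{\sigma-s'}(x,y')$. Therefore
\begin{equation}\label{sandwich}
f(z)-c_{s'}(y',z)\le w(s',y')\le f(z)-c_\sigma(x,z)+c_{\sigma-s'}(x,y').
\end{equation}
At $(s,y)$ both inequalities are equalities, because $x,y,z$ lie on one maximizing geodesic.

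By Lemma \ref{short}, the two sides of \eqref{sandwich} are smooth near $(s,y)$. Their gradients there are bounded, and their Hessians are bounded by $C/s$ and $C/(\sigma-s)$, respectively. Lemma \ref{support}(ii) completes the proof.

(b) Use Lemma \ref{mink} in place of Lemma \ref{local}, and the last assertion of Proposition \ref{curved} with $\tau=t$. The same argument gives \eqref{sandwich} with $\sigma=\kappa_p\theta t$. Locally in $(s,y)$, the points $z$ stay in a compact subset of $\Omega$. By Proposition \ref{structure}(iii), the vectors $v$ then stay in a compact set of timelike vectors.

Since $c_r(x,y)=rL((y-x)/r)$, both sides of \eqref{sandwich} have $y$-differential $DL(v)$ at $(s,y)$. Their $y$-Hessians are $-D^2L(v)/s$ and $D^2L(v)/(\sigma-s)$. Now apply Lemma \ref{support}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $I,U,\Omega,K'$ from Proposition \ref{structure}, with $\inf I>0$. Let $K$ be the fibrewise convex hull of $\Leg(K')$, which is a compact subset of $\inte\C^*$. Put $\theta=\min_{K'}|v|/\max_{K'}|v|$. For $(t,q)\in I\times U$, the function $T_tu_q$ is $\theta$-pinched on $\Omega$ and has its superdifferentials in $K$.

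Apply Theorem \ref{range}(a) with $\kappa=\frac12$. Choose a coordinate ball $V\Subset\Omega$ around $y_0$. Choose $s_0$ such that $2s_0\le\sigma$ for all $t\in I$ and the closed $Rs_0$-neighbourhood of $\overline V$ lies in $\Omega$. This gives (i).

By Lemmas \ref{local} and \ref{opt}, the optimal point exists, satisfies $d_h(y,z)\le Rs$, and equals
\[
z=\exp_y\bigl(s\,\Leg^{-1}(d_yw)\bigr).
\]
The proof of Theorem \ref{range} shows that $\ell(y,z)=s|v|$ with $v\in\Leg^{-1}(K)$, and that $d_yw$ stays in a compact subset of $\inte\C^*$. In coordinates, the derivative of $\exp_y(s\Leg^{-1}\xi)$ with respect to $\xi$ is $O(s)$, while the derivatives of $d_yw$ are $O(1/s)$ by (i). Hence $z$ is uniformly Lipschitz in $(s,y)$.

Continuity at $s=0$ follows from $d_h(y,z)\le Rs$. Now let $(s_k,t_k,q_k,y_k)\to(s,t,q,y)$ with $s>0$, and let $z_k,z$ be the optimal points. For large $k$, $z\in I^+(y_k)$, so
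\[
\hat u(t_k,q_k,z_k)-c_{s_k}(y_k,z_k)\ge\hat u(t_k,q_k,z)-c_{s_k}(y_k,z).
\]
The points $z_k$ stay in a compact subset of $\Omega$, and $\hat u$ is continuous. Thus every cluster point of $(z_k)$ is optimal and equals $z$. This proves (ii).

For the converse, put $f=T_{t_0}u_{q_0}$ and work in a chart centred at $y_0$ on which $f$ is finite. Fix a small $\rho>0$, and then $s>0$ such that $\|z(s,y)-y\|\le\rho$ on the closed ball $B$ of radius $2\rho$. If $\|z'\|\le\rho$, the map $y\mapsto z'+y-z(s,y)$ sends $B$ to itself. By Brouwer's theorem, $z'=z(s,y)$ for some $y\in B$. Optimality gives
\[
f(z'')-f(z')\le c_s(y,z'')-c_s(y,z')\qquad\text{for all }z''.
\]
The pairs $(y,z(s,y))$, $y\in B$, form a compact subset of $I^+$, and $c_s$ is locally Lipschitz on $I^+$. Hence $f$ is Lipschitz near $y_0$, which implies \eqref{adm}.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

Let $e_0,\dots,e_{n-1}$ be the standard basis of Minkowski space.

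\begin{lemma}[Model data]\label{model}
Let $K_0$ be a nonempty compact convex subset of the open dual cone, and let $\phi(x)=\max_{\xi\in K_0}\xi(x)$. For $t>0$, the function $T_t\phi$ is finite, convex and $C^1$. All minimizing sequences for $T_t\phi(z)$ converge to one point $x$, and
\[
d_zT_t\phi=\Leg((z-x)/t)\in K_0 .
\]
If $z$ is timelike and $\Leg(z/t)\in K_0$, then $T_t\phi(z)=c_t(0,z)$.
\end{lemma}

\begin{proof}
On $J^-(z)$, the function $\phi+c_t(\cdot,z)$ is continuous and convex. It is coercive, since $\phi$ grows linearly there. As in Lemma \ref{opt}, its minimizers lie in $I^-(z)$, where it is strictly convex. So there is a unique minimizer $x$, characterized by $\Leg((z-x)/t)\in\partial^-\phi(x)$. Here $\partial^-\phi(x)\subseteq K_0=\partial^-\phi(0)$. Finally, $T_t\phi$ is convex as an inf-convolution of convex functions, and it has the upper support $\phi(x)+c_t(x,\cdot)$ at $z$. Hence it is $C^1$.
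\end{proof}

Both examples have the form $u=\min\{u_0,u_1\}$, where each $u_i$ is a translate of a model function plus a constant. Then $Tu$ is finite and $T_1u=\min_iT_1u_i$ is Lipschitz, so every point $(1,z)$ is admissible. The superdifferentials of $T_1u$ lie in the convex hull of the two sets $K_0$. The numbers $\ell_\pm(1,z)$ are the extreme values of $|\Leg^{-1}(d_zT_1u_i)|$ over the indices $i$ attaining the minimum at $z$.

\begin{proof}[Proof of Theorem \ref{sharp}(a)]
Fix $s\in(\kappa_p,1)$. First let $\chi$ equal $0$ at $\pm e_1$ and $+\infty$ elsewhere, and put
\[
F=T_1\chi=\min\{c_1(e_1,\cdot),c_1(-e_1,\cdot)\}.
\]
Lemma \ref{mink} applies on $\Omega=I^+(e_1)\cap I^+(-e_1)$, which contains $y=re_0$ for $r>1$.
\medskip

\noindent\textbf{Claim.} All optimal points for $\hat T_sF(re_0)$ lie on $\R e_0$, and for some $r>1$ there are two of them.
\medskip

\noindent\textbf{Proof of claim.} An optimal point $z$ satisfies $\Leg((z-y)/s)\in\partial^+F(z)$. If $z^1>0$, then $F=c_1(e_1,\cdot)$ near $z$. This gives $z-y=s(z-e_1)$, so $z^1=-s/(1-s)<0$, which is absurd. By symmetry, $z^1=0$.

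Then $\Leg((z-y)/s)$ is a convex combination of $\Leg(z-e_1)$ and $\Leg(z+e_1)$ that vanishes on $e_1$. So it is their midpoint, $p(Q(z)-1)^{p/2-1}g(z,\cdot)$. Thus $z-y$ is a multiple of $z$, which gives $z=\zeta e_0$ with $\zeta>r$ and
\[
\Bigl(\frac{\zeta-r}s\Bigr)^{p-1}=\zeta(\zeta^2-1)^{p/2-1}.
\]
With $m=\frac{2-p}{1-p}$ and $Z=1-\zeta^{-2}$, this says
\[
r=Y(\zeta):=\zeta-s\,\zeta Z^{m/2}.
\]
We compute $Y'(\zeta)=1-sZ^{m/2-1}(m-(m-1)Z)$. At the point where $Z=p$,
\begin{equation}\label{fold}
Y'=1-2s\,p^{\frac p{2(1-p)}}=1-s/\kappa_p<0 .
\end{equation}

Suppose that the optimal point $\zeta(r)e_0$ were unique for all $r>1$. By Lemma \ref{mink}, $\zeta(r)$ would be continuous, and $\zeta(r)>r$. Comparison with the competitor $z=y$ gives
\[
-(r^2-1)^{p/2}\le s^{1-p}(\zeta-r)^p-(\zeta^2-1)^{p/2}\le-(1-s^{1-p})(\zeta^2-1)^{p/2},
\]
so $\zeta(r)\to1$ as $r\to1$. Since $Y(\zeta(r))=r$, the map $\zeta$ would be an increasing bijection of $(1,\infty)$ with inverse $Y$. This contradicts \eqref{fold} and proves the claim.
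\medskip

Let $z_1\ne z_2$ be optimal for such a point $y$. Let $K_0$ be the convex hull of the four covectors $\Leg(z_j\pm e_1)$, and let $\phi$ be the associated model function. Put
\[
u=\min\{\phi(\cdot-e_1),\phi(\cdot+e_1)\}.
\]
Since $u\le\chi$, we have $T_1u\le F$. By Lemma \ref{model}, equality holds at $z_1$ and $z_2$. Hence both points are optimal for $\hat T_sT_1u(y)$. By Lemma \ref{opt}, $\hat T_sT_1u$ is not differentiable at $y$.

It remains to check that $T_1u$ is $1$-pinched. The function $\psi=T_1\phi$ is convex, $C^1$ and even in $z^1$. Suppose that $\psi(z-e_1)=\psi(z+e_1)$. If $z^1=0$, the differentials of $\psi$ at $z\pm e_1$ are mirror images. If $z^1\ne0$, then $|z^1-1|\ne|z^1+1|$, so evenness and convexity force $\psi$ to be constant on the segment $[z-e_1,z+e_1]$. The differential of a convex $C^1$ function is constant on such a segment. In both cases $\ell_-(1,z)=\ell_+(1,z)$.
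\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(b)]
Put $b=1/(2\theta)\ge8$. Let $K_0$ be a closed Euclidean ball around $\Leg(e_0)$, so small that it lies in the open dual cone and $\frac12\le|\Leg^{-1}\xi|\le2$ on it. Let $u_0$ be its model function, and let $u_1$ be affine with differential $\Leg(be_0)$. Put $f_i=T_1u_i$. Then $f_1$ is affine, and $f_0=c_1(0,\cdot)$ near $e_0$. Choose the constant in $u_1$ so that $f_0(e_0)=f_1(e_0)$.

For $u=\min\{u_0,u_1\}$, the function $f=T_1u=\min\{f_0,f_1\}$ is $\theta$-pinched. Since
\[
\partial_0f_0\le-p\,2^{p-1}<-p\,b^{p-1}=\partial_0f_1,
\]
we have $f=f_1$ near $\zeta e_0$ if $\zeta<1$, and $f=f_0$ near $\zeta e_0$ if $\zeta>1$.

Let $s<1$, and suppose that $\hat T_sf$ is differentiable everywhere. By Lemmas \ref{opt} and \ref{mink}, the optimal point $z$ for $y=re_0$ is unique and continuous in $r$. By spatial reflection symmetry it lies on $\R e_0$. So $z-y=s\rho(r)e_0$ with $\Leg(\rho(r)e_0)\in\partial^+f(z)$, and $\rho$ is continuous and bounded.

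We have $\rho=b$ when $z^0<1$, and $\rho\le2$ when $z^0>1$. Both cases occur, as $r\to-\infty$ and $r\to\infty$ respectively. Hence $\rho=b/2$ for some $r$, and for this $r$ necessarily $z=e_0$.

Define $\lambda\in(0,1)$ by $\rho^{p-1}=\lambda+(1-\lambda)b^{p-1}$. Then $\lambda\ge(1-2^{p-1})\rho^{p-1}$. The function
\[
\Psi=\lambda f_0+(1-\lambda)f_1-c_s(y,\cdot)
\]
has a critical point at $e_0$. Near $e_0$, the set $\{f_0=f_1\}$ is a smooth hypersurface, and $e_1$ is tangent to it at $e_0$. On this hypersurface $\Psi=f-c_s(y,\cdot)$, which is maximal at $e_0$. Therefore
\[
0\ge\partial_1^2\Psi(e_0)=p\lambda-p\rho^{p-2}/s .
\]
It follows that $s\le1/\bigl((1-2^{p-1})\rho\bigr)=4\theta/(1-2^{p-1})$.
\end{proof}

\begin{remark}
For $s<\kappa_p\theta$, Theorem \ref{range}(b) shows that the last example is differentiable. The argument above then gives $z=e_0$ on an interval of values of $r$ around one where $\rho=b/2$. At that value,
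\[
\partial_0^2\hat T_sf=-p(1-p)(b/2)^{p-2}/s .
\]
So the order $1/s$ of the lower Hessian bounds is optimal as well.
\end{remark}

\section{Calibrated geodesics and optimal transport}\label{transport}

\subsection{Proof of Theorem \ref{full}}

Let $x\ll y$ be interior points of a timelike maximizing geodesic. Near $(x,y)$, the function $\ell$ is smooth, and the maximizing geodesic is unique and depends smoothly on its endpoints \cite[Lemmas 2.3 and 2.4]{McCann}. Differentiating the identity $\exp_x\bigl(r\Leg^{-1}(-d_xc_r(x,y))\bigr)=y$ in $y$ shows that the mixed Hessian $D_xD_yc_r$ is invertible there.

\begin{proof}[Proof of Theorem \ref{full}]
Put $f=T_tu$, $w(s',y)=\hat T_{s'}f(y)$, $y_0=\gamma_{t-s}$ and $z_0=\gamma_t$. Fix $0<a<t-s$ and $t<b<1$.

\emph{Step 1: localization.} The hypothesis and \eqref{dpp} give
\begin{equation}\label{cal}
T_ru(\gamma_r)=u(\gamma_0)+r\,c_1(\gamma_0,\gamma_1)\qquad\text{for }0<r\le1 .
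\end{equation}
Near $(t,z_0)$ and $(s,y_0)$, respectively, \eqref{dpp} also gives
\begin{align*}
T_bu(\gamma_b)-c_{b-t'}(z,\gamma_b)&\le T_{t'}u(z)\le T_au(\gamma_a)+c_{t'-a}(\gamma_a,z),\\
f(z_0)-c_{s'}(y,z_0)&\le w(s',y)\le T_au(\gamma_a)+c_{t-s'-a}(\gamma_a,y).
\end{align*}
The outer terms are smooth and, by \eqref{cal}, agree at these two points; compare \cite[Lemma 4.3]{M}. So $Tu$ and $w$ are finite near these points and differentiable at them.

Thus $(t,z_0)$ is admissible for $u$, and Proposition \ref{structure}(iii) gives $\V(t,z_0)=\{\dot\gamma_t\}$. Next, $-w$ is the forward evolution of $-f$ for the reversed time orientation. For that orientation, $(s,y_0)$ is admissible for $-f$. The corresponding set $\V$ is a singleton, and it contains $-\dot\gamma_{t-s}$ because $z_0$ is optimal.

By Proposition \ref{compact}, points that are optimal for $w(s_k,y_k)$ up to errors tending to $0$ must therefore converge to $z_0$ as $(s_k,y_k)\to(s,y_0)$. So for every small coordinate ball $B$ around $z_0$,
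\begin{equation}\label{loc}
w(s',y)=\sup_{z\in B}\bigl(f(z)-c_{s'}(y,z)\bigr)\qquad\text{near }(s,y_0).
\end{equation}
In particular, $w$ is semiconvex near $(s,y_0)$.

\emph{Step 2: a gap between Hessians.} Put $\tau=t-a>s$. In charts, let
\[
A=D_z^2c_\tau(\gamma_a,z_0),\qquad A'=D_z^2c_s(y_0,z_0).
\]
The smooth function
\[
\Psi(y,z)=c_{\tau-s}(\gamma_a,y)+c_s(y,z)-c_\tau(\gamma_a,z)
\]
is nonnegative and vanishes at $(y_0,z_0)$. So its Hessian there is positive semidefinite, with $zz$-block $A'-A$. If $(A'-A)(\eta,\eta)=0$, then $(0,\eta)$ lies in the kernel of this Hessian. This gives $D_yD_zc_s\,\eta=0$ and hence $\eta=0$. Consequently $A'-A\ge3\ep\,\mathrm{Id}$ for some $\ep>0$.

\emph{Step 3: semiconcavity.} For $z$ near $z_0$, each $v\in\V(t,z)$ is close to $\dot\gamma_t$. So $\exp_z(-\tau v)$ is defined and close to $\gamma_a$. By \eqref{barrier}, $f$ has an upper support at $z$ with Hessian less than $A+\ep\,\mathrm{Id}$. Put $P(z)=\frac12(A+\ep\,\mathrm{Id})(z,z)$. By Lemma \ref{support}(i), $f-P$ is concave on $B$ if $B$ is small.

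Near $(s,y_0,z_0)$, the smooth function $P(z)-c_{s'}(y,z)$ has $z$-Hessian at most $-\ep\,\mathrm{Id}$. It therefore becomes jointly concave after subtracting $\Lambda(s'^2+\|y\|^2)$ with $\Lambda$ large. Hence
\[
f(z)-c_{s'}(y,z)-\Lambda(s'^2+\|y\|^2)
\]
is jointly concave there. Its supremum over $z\in B$ is concave in $(s',y)$. By \eqref{loc}, $w$ is semiconcave near $(s,y_0)$. Being also semiconvex, it is $C^{1,1}$ there \cite[Corollary 3.3.8]{CS}.
\end{proof}

\subsection{Application to optimal transport}

We use the terminology of \cite{M}. Let $\Pi$ be a probability measure on the maximizing geodesics $\gamma:[0,1]\to M$. Write $\mu_r$ for the law of $\gamma_r$ and $\pi_{s,t}$ for the law of $(\gamma_s,\gamma_t)$. One calls $\Pi$ a \emph{dynamical optimal coupling} if $\pi_{0,1}$ is optimal for $c_1$ and has finite cost. A pair $\varphi,\psi:M\to\overline\R$ is \emph{$(c_1,\pi)$-calibrated} if $\psi(y)-\varphi(x)\le c_1(x,y)$ everywhere, with equality $\pi$-almost everywhere. Undefined differences are read as $-\infty$.

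For intermediate times, \cite[Theorem 1.4]{M} constructs regular calibrated pairs by a partition of unity, assuming that $\mu_0$ or $\mu_1$ has causally compact support. Theorem \ref{full} removes this assumption and gives one explicit function that serves for all pairs of times below a given $b<1$.

\begin{corollary}[$C^{1,1}_{loc}$ potentials]
Let $\Pi$ be a dynamical optimal coupling concentrated on timelike geodesics, and let $(\varphi,\psi)$ be $(c_1,\pi_{0,1})$-calibrated. Fix $b\in(0,1)$ and put
\[
W_r=\hat T_{b-r}T_b\varphi,\qquad0<r<b .
\]
Then $(r,y)\mapsto W_r(y)$ is $C^{1,1}_{loc}$ on an open subset of $(0,b)\times M$ whose slice at each time $r$ has full $\mu_r$-measure. For all $0<s<t<b$, the pair $(t-s)^{p-1}(W_s,W_t)$ is $(c_1,\pi_{s,t})$-calibrated. If $\varphi\in L^1(\mu_0)$, this pair is integrable and solves the dual Kantorovich problem.
\end{corollary}

\begin{proof}
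Calibration gives $\psi\le T_1\varphi$. Hence $\Pi$-almost every $\gamma$ satisfies
\[
T_1\varphi(\gamma_1)=\varphi(\gamma_0)+c_1(\gamma_0,\gamma_1)\in\R .
\]
For each such $\gamma$ and each $r\in(0,b)$, Theorem \ref{full} shows that $W$ is $C^{1,1}$ near $(r,\gamma_r)$. The union of these neighbourhoods is the required open set. Step 1 of the proof of that theorem also gives
\begin{equation}\label{W}
W_r(\gamma_r)=\varphi(\gamma_0)+r\,c_1(\gamma_0,\gamma_1).
\end{equation}

By \eqref{tri}, $W_s\ge\hat T_{t-s}W_t$, that is,
\[
W_t(y)-W_s(x)\le c_{t-s}(x,y)=(t-s)^{1-p}c_1(x,y).
\]
By \eqref{W}, equality holds at $(\gamma_s,\gamma_t)$. If $\varphi\in L^1(\mu_0)$, then \eqref{W} and the finiteness of the cost give $W_r\in L^1(\mu_r)$. Integrating the equality against $\pi_{s,t}$ shows that the pair is optimal.
\end{proof}

\appendix

\section{Two standard proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{short}]
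The function $E(A,B)=\Gamma(\exp_z(-A),\exp_zB)-Q(A+B)$ is smooth in $(z,A,B)$. By the Gauss lemma, $E$ and $D_BE$ vanish when $B=0$. By symmetry of $\Gamma$, $E$ and $D_AE$ vanish when $A=0$. Taylor's formula with integral remainder, first in $B$ and then in $A$, gives \eqref{world}.

For small $\tau_1$, each of the geodesics in question stays in a compact subset of one of finitely many neighbourhoods on which $c_r=-r^{1-p}\Gamma^{p/2}$ for chronologically related pairs. In particular it is maximizing. At $(\gamma_a,\gamma_{a+r})$ we have $\Gamma=r^2|\dot\gamma|^2$, $d\Gamma=O(r)$ and $\nabla^2\Gamma=O(1)$. The bounds follow by differentiation, and the formulas for $d_xc_r$ and $d_yc_r$ follow from the Gauss lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{support}]
(i) Otherwise, on some segment, the function minus its affine interpolant would have an interior minimum. The upper support at that point, minus the same affine function, would then have a local minimum along the segment. This contradicts the sign of its Hessian.

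(ii) The function $f$ is continuous. By (i), in a small convex chart both $f-C\|x\|^2$ and $-f-C\|x\|^2$ are concave for large $C$. A function that is both semiconcave and semiconvex is $C^{1,1}$ \cite[Corollary 3.3.8]{CS}. The Hessian inequalities hold wherever $df$ is differentiable.
\end{proof}

\end{document}
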